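\documentclass[a4paper,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Ph}{\widehat{\mathbf{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\set}[1]{\{\,#1\,\}}
\newcommand{\evt}{\mathit{evt}}
\newcommand{\val}{\mathit{val}}
\newcommand{\rew}{\mathit{rew}}
\newcommand{\piv}{\mathit{piv}}
\newcommand{\Stay}{\mathit{Stay}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Hop}{\mathit{Hop}}

\begin{document}

\title{Quasi-Polynomial Regular-Expression Counterexamples via Path Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quasi-Polynomial Regular-Expression Counterexamples}
\institute{}
\maketitle

\begin{abstract}
In probabilistic model checking, a counterexample is a set of paths whose probability or expected reward exceeds a given bound.
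Such sets are commonly written as regular expressions obtained by state elimination, which can have exponential size.
We prove that quasi-polynomial size suffices.
Suppose that a finite Markov reward model with rational probabilities and non-negative rational rewards violates a non-strict upper bound on an unbounded reachability probability or expected reward, and that model and bound take $N$ bits.
Then there is an unambiguous counterexample expression of size $N^{O(\log N)}$ and logarithmic star height, even if typical paths are exponentially long and the violation is exponentially small.
With shared subexpressions, it can be computed in polynomial time.
The construction applies path abstraction to sets read off a maximum spanning tree of the expected visiting times.
We also show that size $N^{\Omega(\log N)}$ can be necessary, that subexponential size can force logarithmic star height, and that state elimination can remain exponential under every elimination order and every pruning.
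\end{abstract}

\section{Introduction}

Probabilistic model checking~\cite{BK08} decides whether a stochastic model meets a quantitative specification.
For a Markov chain, the basic specification bounds the probability of reaching a goal.
For a \emph{Markov reward model} (MRM), it may instead bound the \emph{expected reward} (ER) collected on the way.
When an upper bound is violated, the user wants to see behaviour that is responsible.
A single path rarely carries enough probability, so a \emph{counterexample} is a set of paths.

Han, Katoen and Damman~\cite{DHK08,HKD09} observed that these sets can be far too large to list, and proposed to write them as regular expressions.
Like a list, an expression can be checked by evaluating it: union becomes addition, concatenation becomes multiplication, and star becomes $x\mapsto1/(1-x)$.
Following Daws~\cite{Daw04}, they generate the expressions by \emph{state elimination}.
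The main alternative format, critical subsystems~\cite{WJAKB14,FJB20}, is never larger than the model, but a subsystem must itself be model checked.

How large does a counterexample expression have to be?
On $n$ states, state elimination gives size at most $4^n$~\cite{MY60}, and an expression for \emph{all} paths can require size $2^{\Omega(n)}$~\cite{EZ76,GH08}.
The well-known bound $n^{\Theta(\log n)}$~\cite{EKSW05,GJ08} concerns acyclic graphs only.
A counterexample may omit paths, so one can truncate at some length $k$ and get size $n^{O(\log k)}$.
This is of no help for models with rare events, where nearly all the probability lies on exponentially long paths.
To our knowledge, no subexponential bound was known for general chains.

Our tool is \emph{path abstraction}, which summarises the paths through a set of states.
\'{A}brah\'{a}m et al.~\cite{AJWKB10} apply it to nested strongly connected components (SCCs); see also~\cite{ADR08}.
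Hartmanns and Modderman~\cite{HM25,HM26} describe it in terms of languages, allow arbitrary sets, and extend it to MRMs using the \emph{expected visiting times} (EVTs)~\cite{MKQW24} of transitions.
They leave open how to choose abstraction sets that improve on SCCs.
We show that, when the aim is a small counterexample expression, the EVTs themselves determine a good choice.

\paragraph{Contributions.}
We determine the worst-case size of counterexample expressions up to the constant in the exponent.
For rational MRMs with non-negative rewards and non-strict upper bounds on unbounded reachability probabilities or ERs, it is $N^{\Theta(\log N)}$, where $N$ is the bit length of the input.

The main result is the upper bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:cex}).
It rests on a separator property that holds for every chain, whatever its graph (Lemma~\ref{lem:switch}).
In the simplest case, the states can be split into blocks of at most half the total size so that a run changes block only polynomially often, in expectation, before it ends or visits \emph{one} designated state.

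We then prove three lower bounds.
Size $N^{\Omega(\log N)}$ is needed already for a planar acyclic chain of fair coin flips (Theorem~\ref{thm:lb-size}); this adapts a known technique.
Our star height $\lfloor\log n\rfloor+1$ cannot be lowered even by one when $n$ is a power of two, unless the size exceeds $2^n$ (Theorem~\ref{thm:lb-height}).
State elimination can need exponential size in every order, even if arbitrary parts of its output are deleted (Theorem~\ref{thm:lb-elim}).
Finally, we derive approximate conversions of Markov chains to while-programs without variables, and of deterministic automata to regular expressions (Sect.~\ref{sec:more}).

\section{Background}

We use the free monoid notation of~\cite{HM26}.
The empty word is $\varepsilon$, a \emph{factor} of a word is a contiguous subword, and $|x|_y$ counts the occurrences of $y$ as a factor of $x$.
We write $\log$ for the binary logarithm.

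\subsection{Markov Reward Models}

\begin{definition}
An \textbf{MRM} $(S,s_0,\P,R)$ consists of a finite set $S$ of states, an initial state $s_0$, probabilities $\P(uv)\geqslant0$ with $\sum_v\P(uv)\leqslant1$ for all $u\in S$, and real rewards $R(uv)$.
The word $uv$ is a \textbf{transition} if $\P(uv)>0$.
A \textbf{path} is a word $x\in S^+$ whose two-letter factors are transitions.
We let $\P(x)$ be the product of their probabilities and $R(x)$ the sum of their rewards.
\end{definition}
The \emph{interior} of a path is what remains after deleting its first and last letters.
For $A\subseteq S$ and $u,v\in S$, we write $uA^*v$ for the set of paths from $u$ to $v$ with at least one transition and with interior in $A^*$.
Path abstraction over $A$ replaces languages of this form by single transitions.

Let $G\subseteq S\setminus\set{s_0}$ be a set of absorbing goal states.
For $t\in G$, put $\Pi_t=s_0(S\setminus G)^*t$.
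As in~\cite{HM26}, the \textbf{reachability probability} and the \textbf{ER} are
\[
\P(\diamondsuit G)=\sum_{t\in G}\sum_{x\in\Pi_t}\P(x),\qquad
\E(\diamondsuit G)=\sum_{t\in G}\sum_{x\in\Pi_t}\P(x)R(x).
\]

We mostly work with one reachable goal $t$.
Let $h(u)$ be the probability of reaching $t$ from $u$, and put $p=h(s_0)>0$.
Let $V$ be the set of states other than $t$ that occur in $\Pi_t$, and put $n=|V|$.
The \textbf{conditioned chain} on $V\cup\set{t}$ has probabilities
\[
\Ph(uv)=\P(uv)\,h(v)/h(u)\qquad(u\in V).
\]
It reaches $t$ almost surely, and $\Ph(x)=\P(x)/p$ for $x\in\Pi_t$.
The \textbf{EVT} of a transition $uv$ is $\evt(uv)=\sum_{x\in\Pi_t}\Ph(x)\,|x|_{uv}$.

Let $T$ be the maximum, over all starting states in $V$, of the expected number of steps in which the conditioned chain reaches $t$.
From each state, some path of at most $n$ transitions leads to $t$, and conditioning does not decrease its probability.
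Thus, with $p_{\min}$ the least probability $\P(uv)$ of a transition,
\begin{equation}\label{eq:T}
1\leqslant T\leqslant n\,p_{\min}^{-n}.
\end{equation}

\subsection{Regular Expressions and Counterexamples}

An \textbf{expression} is a regular expression over the alphabet of transitions, built from $\varnothing$, $\varepsilon$ and letters by union, concatenation and star.
We identify a path with its sequence of transitions, so concatenation is the path concatenation of~\cite{HM26}.
The language of $X$ is $\sem{X}$.
Its \textbf{size} $|X|$ is the number of letter occurrences; after trivial simplifications, this is its length up to a constant factor~\cite{EKSW05}.
Its \textbf{star height} is the nesting depth of its stars.

A \emph{parse} of a word selects an operand at each union, a split at each concatenation and a factorisation at each star.
We call $X$ \textbf{unambiguous} if each word of $\sem{X}$ has exactly one parse, and \textbf{sound} for $t$ if $\sem{X}\subseteq\Pi_t$.
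Put
\[
\val(X)=\sum_{x\in\sem{X}}\P(x),\qquad\rew(X)=\sum_{x\in\sem{X}}\P(x)R(x).
\]

\begin{definition}
A \textbf{counterexample} to $\P(\diamondsuit G)\leqslant c$ is an expression $X$ with $\sem{X}\subseteq\bigcup_{t\in G}\Pi_t$ and $\val(X)>c$.
For non-negative rewards, a counterexample to $\E(\diamondsuit G)\leqslant c$ is defined in the same way, with $\rew(X)>c$.
\end{definition}
For an unambiguous expression, both quantities can be evaluated bottom-up.
They are additive over unions, and
\begin{align*}
\val(XY)&=\val(X)\val(Y), & \rew(XY)&=\rew(X)\val(Y)+\val(X)\rew(Y),\\
\val(X^*)&=1/(1-\val(X)), & \rew(X^*)&=\rew(X)/(1-\val(X))^2.
\end{align*}

\begin{example}\label{ex:retry}
Let $V=\set{1,\ldots,n}$, $s_0=1$ and $t=n+1$.
From state $i$, move to $i+1$ or to $1$, each with probability $\frac12$.
The goal is reached almost surely, but within $k$ steps only with probability at most $k2^{-n}$.
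A counterexample to $\P(\diamondsuit t)\leqslant\frac12$ thus contains a path of more than $2^{n-1}$ transitions.
Without stars, its size exceeds $2^{n-1}$.
One star around the loops at state $1$ gives size $O(n^2)$.
\end{example}

\section{Path Abstraction by Expected Visiting Times}

We first state the upper bound.
We then define the abstraction sets and the expressions; the proofs follow in Sect.~\ref{sec:correct}.

\subsection{Results}

Fix an MRM, a reachable goal $t$ and a rational error $0<\delta\leqslant1$.
Let $R_{\max}$ be the largest absolute reward of a transition, and set
\begin{equation}\label{eq:params}
\beta=\lceil\log(2nT/\delta)\rceil,\qquad
\lambda=\lceil\log(8n^3\beta)\rceil,\qquad
\ell=2^\lambda.
\end{equation}

\begin{theorem}\label{thm:main}
There is an unambiguous expression $X$, sound for $t$, such that
\begin{enumerate}
\item $\val(X)\geqslant(1-\delta)\,p$;
\item $\sum_{x\in\Pi_t\setminus\sem{X}}\P(x)\,|R(x)|\leqslant\sqrt{2\delta}\,T R_{\max}\,p$;
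\item $|X|\leqslant4n^{10\lambda}$, and $X$ has star height at most $\lfloor\log n\rfloor+1$.
\end{enumerate}
If the probabilities are rational, a representation of $X$ with shared subexpressions can be computed in time polynomial in the bit length of the chain and of $\delta$.
\end{theorem}
The size bound counts letters \emph{without} sharing.
Its exponent depends on $T$ and $1/\delta$ only through $\log\log(2nT/\delta)$.
We can therefore afford exponentially long paths and an exponentially small error, which is enough for exact thresholds.

\begin{corollary}\label{cor:cex}
Let an MRM with rational probabilities and non-negative rational rewards, a goal set $G$ and a rational $c\geqslant0$ be given in $N$ bits.
If $\P(\diamondsuit G)\leqslant c$ or $\E(\diamondsuit G)\leqslant c$ is violated, then that specification has an unambiguous counterexample of size $N^{O(\log N)}$ and star height at most $\log|S|+1$.
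With shared subexpressions, it can be computed in time polynomial in $N$.
\end{corollary}

\subsection{Abstraction Sets}

We run Kruskal's algorithm~\cite{Kru56} on the EVTs, ignoring directions.
The resulting hierarchy resembles the hierarchy of cycles of Freidlin and Wentzell~\cite{FW12}, but it needs no separation of time scales.
Our pivots follow the heavy paths~\cite{ST83} of this hierarchy.

\begin{definition}\label{def:clusters}
Start with the partition of $V$ into singletons.
Go through the transitions inside $V$ in order of non-increasing EVT.
Whenever a transition joins two different parts, replace these by their union, their \textbf{parent}.
Every set that occurs as a part is a \textbf{cluster}.
The \textbf{pivot} $\piv(C)$ of a singleton is its element, and the pivot of a parent is that of its larger child.
Ties are broken arbitrarily.
\end{definition}
Every state of $V$ is reachable from $s_0$ inside $V$, so the clusters form a binary tree with root $V$.
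By construction, clusters $C\subseteq C'$ satisfy
\begin{equation}\label{eq:piv}
\piv(C')\in C\ \Longrightarrow\ \piv(C')=\piv(C).
\end{equation}

\begin{definition}\label{def:sets}
For $j\geqslant0$, let $m_j=2^{2^j}$, so that $m_0=2$ and $m_{j+1}=m_j^2$.
For a cluster $D$, put
\[
B_j(D)=\set{\piv(C)\colon C\subseteq D\text{ a cluster with }|C|>|D|/m_j}
\]
and define the \textbf{abstraction set} $A_j(D)=D\setminus B_j(D)$.
If $m_j\leqslant|D|$, then the maximal clusters inside $D$ of size at most $|D|/m_j$ partition $D$.
We call them the $(D,j)$-\textbf{blocks}.
A $(D,j)$-\textbf{switch} is a transition between states of $A_j(D)$ that lie in different blocks.
\end{definition}
The sets are nested: $D\supseteq A_0(D)\supseteq A_1(D)\supseteq\cdots$, and $A_j(D)=\varnothing$ once $m_j>|D|$.

\begin{lemma}\label{lem:sets}
We have $|B_j(D)|<m_j$.
In particular, $A_0(D)=D\setminus\set{\piv(D)}$.
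For every $(D,j)$-block $C$, the set $C\cap A_j(D)$ equals $C$ or $A_0(C)$.
\end{lemma}
\begin{proof}
Call a cluster inside $D$ \emph{big} if it has more than $|D|/m_j$ states.
If a big cluster has a big child, then the child that supplies its pivot is big.
Hence each element of $B_j(D)$ is the pivot of a minimal big cluster.
These clusters are disjoint, so there are fewer than $m_j$ of them.
As $D$ is big, $B_0(D)=\set{\piv(D)}$.
Finally, a big cluster that meets the block $C$ contains $C$.
By~\eqref{eq:piv}, we get $B_j(D)\cap C\subseteq\set{\piv(C)}$.
\qed
\end{proof}

\begin{definition}\label{def:tame}
A path is \textbf{tame} if, for every cluster $D$ and every $j$ with $m_j\leqslant|D|$, each of its factors in $A_j(D)^+$ contains fewer than $\ell$ occurrences of $(D,j)$-switches.
\end{definition}
Factors of tame paths are tame.
Our expression will contain all tame paths of $\Pi_t$.

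\begin{example}
In Example~\ref{ex:retry}, both transitions leaving state $i$ have EVT $2^{n-i}$.
The clusters are the singletons and the sets $D=\set{1,\ldots,k}$, and we may take $\piv(D)=1$.
The set $A_0(D)=\set{2,\ldots,k}$ contains no cycle, so every path is tame.
\end{example}

\subsection{Expressions}

For each cluster $D$ and all $u\in V$ and $v\in V\cup\set{t}$, we define an expression $X^D(u,v)$ for paths in $uD^*v$ and expressions $X^D_j(u,v)$ for paths in $uA_j(D)^*v$.
The recursion is on $|D|$ and, for fixed $D$, downwards on $j$.
Thus we abstract over larger and larger sets and reuse the earlier results, as in the monotonic absorption property of~\cite{HM25,HM26}.
We abbreviate $A_j=A_j(D)$ and $X_j=X^D_j$.

\paragraph{The empty set.}
If $m_j>|D|$, then $X_j(u,v)$ is the letter $uv$ if this is a transition, and $\varnothing$ otherwise.

\paragraph{From $A_{j+1}$ to $A_j$.}
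Let $m_j\leqslant|D|$ and $Z=A_j\setminus A_{j+1}$.
For $z\in Z$, let $C_z$ be the $(D,j)$-block of $z$.
Following Lemma~\ref{lem:sets}, put $\Stay(z,v)=X^{C_z}(z,v)$ if $C_z\subseteq A_j$, and $\Stay(z,v)=X^{C_z}_0(z,v)$ otherwise.
For $z,z'\in Z$, define
\begin{subequations}\label{eq:hop}
\begin{align}
\Out(z,v)&=\bigcup_{w\in A_{j+1}\setminus C_z}\Stay(z,w)\,X_{j+1}(w,v),\\
\Last(z,v)&=\Stay(z,v)\cup\Out(z,v),\\
\Hop^1(z,z')&=\begin{cases}\Out(z,z')&\text{if }z'\in C_z,\\\Last(z,z')&\text{otherwise.}\end{cases}
\end{align}
\end{subequations}
A \emph{hop} thus leaves the block of $z$ and then stops at the first opportunity in $Z$.
Let $\Hop^0(z,z')$ be $\varepsilon$ if $z=z'$, and $\varnothing$ otherwise.
For $k\geqslant2$, we halve, as is usual for acyclic automata~\cite{EKSW05}:
\begin{equation}\label{eq:halve}
\Hop^k(z,z')=\bigcup_{z''\in Z}\Hop^{\lceil k/2\rceil}(z,z'')\,\Hop^{\lfloor k/2\rfloor}(z'',z').
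\end{equation}
We allow fewer than $\ell$ hops:
\begin{equation}\label{eq:level}
X_j(u,v)=X_{j+1}(u,v)\cup\bigcup_{k<\ell}\ \bigcup_{z,z'\in Z}X_{j+1}(u,z)\,\Hop^k(z,z')\,\Last(z',v).
\end{equation}

\paragraph{From $A_0$ to $D$.}
With $b=\piv(D)$, put
\begin{equation}\label{eq:star}
X^D(u,v)=X_0(u,v)\cup X_0(u,b)\,X_0(b,b)^*\,X_0(b,v).
\end{equation}
The expression of Theorem~\ref{thm:main} is $X=X^V(s_0,t)$.
Only~\eqref{eq:star} introduces a star, and only the restriction $k<\ell$ in~\eqref{eq:level} loses paths.

\section{Correctness Properties}\label{sec:correct}

We prove that almost all paths are tame, that $X$ is unambiguous and contains the tame paths, and that $X$ is small.

\subsection{Almost All Paths Are Tame}

The idea is to compare two kinds of transitions.
Every block is connected to a pivot by transitions that are used at least as often as any switch out of the block.
A run therefore cannot keep switching while it avoids the pivots.
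The connecting transitions may point the wrong way, so we argue with commute times, which are symmetric.

\begin{lemma}\label{lem:switch}
Let $m_j\leqslant|D|$, and start the conditioned chain anywhere in $A_j(D)$.
The expected number of $(D,j)$-switches before it first leaves $A_j(D)$ is less than $n^3$.
\end{lemma}
\begin{proof}
Let the conditioned chain move from $t$ to $s_0$ with probability $1$.
This does not affect the claim, and it makes the chain irreducible.
Let $\pi$ be its stationary distribution and $f(uv)=\pi(u)\Ph(uv)$.
Counting transitions between successive visits to $t$ gives $f(uv)=\pi(t)\,\evt(uv)$ for $u\in V$.
So Definition~\ref{def:clusters} processes the transitions in order of non-increasing $f$.

For $u\neq v$, let $\kappa(u,v)$ be the expected time to go from $u$ to $v$ and back.
This function is symmetric and satisfies the triangle inequality.
Let $g(u,v)$ be the expected number of visits to $u$ before hitting $v$, starting in $u$ and counting time $0$.
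Every finite irreducible chain, reversible or not, satisfies~\cite[Sect.~2.2]{AF02}
\begin{equation}\label{eq:commute}
g(u,v)=\pi(u)\,\kappa(u,v).
\end{equation}
If $uv$ is a transition, then each visit to $u$ is followed by $v$ with probability $\Ph(uv)$.
Hence $g(u,v)\leqslant1/\Ph(uv)$, and~\eqref{eq:commute} gives
\begin{equation}\label{eq:edge}
\kappa(u,v)\leqslant1/f(uv).
\end{equation}

Now fix a $(D,j)$-switch $uv$.
Let $C$ be the block of $u$, let $C'\subseteq D$ be its parent, and put $b=\piv(C')$.
By maximality of $C$, we have $b\in B_j(D)$; in particular $b\neq u$.
Let $\theta>0$ be the $f$-value of the transition that created $C'$.
Any transition inside $V$ with a larger value was processed earlier, so it has both ends in $C$ or neither.
Therefore $f(uv)\leqslant\theta$.
Ignoring directions, $u$ and $b$ are connected by fewer than $n$ transitions of value at least $\theta$.
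By~\eqref{eq:edge}, symmetry and the triangle inequality, $\kappa(u,b)<n/\theta$.

From any starting state, the expected number of visits to $u$ before hitting $b$ is at most $g(u,b)$.
The expected number of uses of $uv$ before hitting $b$ is thus at most
\[
g(u,b)\,\Ph(uv)=f(uv)\,\kappa(u,b)<n.
\]
The chain has left $A_j(D)$ by the time it hits $b$.
Summing over the at most $n^2$ switches proves the claim.
\qed
\end{proof}

\begin{lemma}\label{lem:tame}
The paths of $\Pi_t$ that are not tame have total $\Ph$-probability at most $\delta$.
\end{lemma}
\begin{proof}
Fix $(D,j)$ with $m_j\leqslant|D|$.
By Lemma~\ref{lem:switch} and Markov's inequality, the chain makes $2n^3$ switches before leaving $A_j(D)$ with probability at most $\frac12$, from any state.
We have $\ell\geqslant4\beta\cdot2n^3$.
By the strong Markov property, it makes $\ell$ switches before leaving with probability at most $2^{-4\beta}$.

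There are at most $n^2$ pairs $(D,j)$.
Let $\tau$ be the time at which the run from $s_0$ reaches $t$.
A factor that violates tameness starts at some time $i<\tau$.
The Markov property at time $i$ and a union bound show that such a factor exists with probability at most
\[
\sum_{i\geqslant0}\Pr(\tau>i)\,n^2\,2^{-4\beta}\leqslant T n^2\,2^{-4\beta}\leqslant\delta,
\]
where the last step uses $2^\beta\geqslant2nT/\delta$.
\qed
\end{proof}

\subsection{Unambiguity and Coverage}

We say that an expression \textbf{represents} $uA^*v$ if it is unambiguous, its language is contained in $uA^*v$, and it contains every tame path of $uA^*v$.
The idea of the next proof is that a left-to-right scan of a path determines all the cuts in~\eqref{eq:level}.

\begin{lemma}\label{lem:represent}
The expression $X^D_j(u,v)$ represents $uA_j(D)^*v$, and $X^D(u,v)$ represents $uD^*v$.
\end{lemma}
\begin{proof}
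We follow the recursion.
The case $m_j>|D|$ is clear, so let $m_j\leqslant|D|$.
By induction, $X_{j+1}(u,v)$ represents $uA_{j+1}^*v$ for all $u,v$.
By induction and Lemma~\ref{lem:sets}, $\Stay(z,v)$ represents $z(C_z\cap A_j)^*v$.
All concatenations in~\eqref{eq:hop}--\eqref{eq:level} take place at states of $A_j$.
Hence $\sem{X_j(u,v)}\subseteq uA_j^*v$.

Consider a path $x=uyv$ with $y\in A_j^*$.
We mark positions of $y$ as follows.
The first mark is the first position with a letter in $Z$.
Given a mark with letter $z$, find the first later position of $y$ with a letter outside $C_z$.
The next mark is the first position of $y$, at or after that one, with a letter in $Z$.
We stop when a required position does not exist.

\emph{Unambiguity.}
If $y$ has no mark, then only the first operand of~\eqref{eq:level} can match $x$, and it does so in at most one way.
Otherwise that operand cannot match, and any parse cuts $x$ into a word of some $X_{j+1}(u,z)$, then $k$ hops, and then a word of some $\Last(z',v)$.
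The first cut is the first mark, because $A_{j+1}\cap Z=\varnothing$.
By~\eqref{eq:hop}, a hop that starts at a mark ends at the next mark, and the word of $\Last(z',v)$ contains no further mark.
So the cuts are exactly the marks.
This determines $k$, $z$, $z'$ and all choices in~\eqref{eq:halve}.

Now take a piece that starts at a mark with letter $z$.
It can be matched by $\Stay$ only if its interior lies in $C_z$, and by $\Out$ only if it does not.
In the second case, the cut $w$ is its first interior position outside $C_z$.
All remaining choices lie inside copies of $\Stay$ and $X_{j+1}$, which are unambiguous.

\emph{Coverage.}
Let $x$ be tame.
Cut it at the marks, and also at the first position of $y$ outside $C_z$ after each mark $z$, where this exists.
Each resulting piece is tame and lies in the language represented by the corresponding copy of $\Stay$ or $X_{j+1}$.
It is therefore matched by that copy.
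Between any two consecutive marks, $y$ contains a $(D,j)$-switch.
As $y\in A_j^*$, tameness gives $k<\ell$ for the number $k$ of hops.
Thus $x\in\sem{X_j(u,v)}$.

Finally, we have $A_0=D\setminus\set{b}$.
Any parse in~\eqref{eq:star} therefore cuts a path exactly at its interior visits to $b$.
For a tame path in $uD^*v$, the resulting pieces are tame and have interiors in $A_0^*$.
Hence $X^D(u,v)$ represents $uD^*v$.
\qed
\end{proof}

\subsection{Size and Star Height}

The expensive step is~\eqref{eq:halve}, which is nested up to $\lambda$ times.
If its union ranged over all states, each of the $\log n$ levels of clusters would cost a factor $n^{\lambda}$.
It ranges over fewer than $m_j^2$ states, however, while the blocks are $m_j$ times smaller than $D$.
The choice $m_{j+1}=m_j^2$ makes these factors telescope.

\begin{lemma}\label{lem:size}
We have $|X^D(u,v)|\leqslant4|D|^{10\lambda}$, and $X^D(u,v)$ has star height at most $\lfloor\log|D|\rfloor+1$.
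\end{lemma}
\begin{proof}
We prove the size bound by induction, together with
\begin{equation}\label{eq:size-ind}
|X^D_j(u,v)|\leqslant4|D|^{10\lambda}\,m_j^{-5\lambda}\qquad\text{whenever }m_j\leqslant|D|.
\end{equation}
If $|D|=1$, then~\eqref{eq:star} has at most four letters.

Let $m_j\leqslant|D|$ and put $a=4(|D|/m_j)^{10\lambda}$.
Each copy of $\Stay$ is a subexpression of some $X^{C_z}(z,v)$ with $|C_z|\leqslant|D|/m_j$, so its size is at most $a$.
Each copy of $X_{j+1}$ also has size at most $a$: either~\eqref{eq:size-ind} applies with $m_{j+1}=m_j^2$, or the copy has at most one letter.
The union in $\Out$ has fewer than $n$ terms, so $\Last$ and $\Hop^1$ have size at most $2na$.
Lemma~\ref{lem:sets} gives $|Z|<m_j^2$.
By~\eqref{eq:halve}, each $\Hop^k$ with $k<\ell$ then has size at most $(2m_j^2)^\lambda\cdot2na$.
Therefore
\begin{subequations}
\begin{align}
|X_j(u,v)|&\leqslant a+\ell n^2\bigl(a+(2m_j^2)^\lambda\cdot2na+2na\bigr)\label{eq:s1}\\
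&\leqslant6n^3\ell\,(2m_j^2)^\lambda a\;\leqslant\;(8m_j^2)^\lambda a\label{eq:s2}\\
&\leqslant m_j^{5\lambda}a,\label{eq:s3}
\end{align}
\end{subequations}
where~\eqref{eq:s1} follows from~\eqref{eq:level}, \eqref{eq:s2} uses $6n^3\leqslant\ell=2^\lambda$, and~\eqref{eq:s3} uses $m_j\geqslant2$.
This is~\eqref{eq:size-ind}.
For $|D|\geqslant2$, equation~\eqref{eq:star} now gives $|X^D(u,v)|\leqslant16|D|^{10\lambda}2^{-5\lambda}\leqslant4|D|^{10\lambda}$.

Every star in $X^D_0$ lies in an expression for a cluster with at most $|D|/2$ states, and~\eqref{eq:star} adds one level.
The bound on the star height follows.
\qed
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[of Theorem~\ref{thm:main}]
We have $\Pi_t=s_0V^*t$.
By Lemma~\ref{lem:represent}, $X=X^V(s_0,t)$ is sound and unambiguous and contains the tame paths of $\Pi_t$.
Item~1 follows from Lemma~\ref{lem:tame}, and item~3 from Lemma~\ref{lem:size}.

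For item~2, let $\tau$ be the number of steps of the conditioned run from $s_0$.
We have $\tau^2\leqslant2\sum_{i<\tau}(\tau-i)$, so the Markov property gives $\E[\tau^2]\leqslant2T\,\E[\tau]\leqslant2T^2$.
The absolute reward of a run is at most $R_{\max}\tau$, and the run is missed by $X$ with probability at most $\delta$.
By the Cauchy--Schwarz inequality, the sum in item~2 is at most $p\,R_{\max}\sqrt{2T^2\delta}$.

The values $h$, $T$ and $\evt$ are obtained from rational linear equation systems of dimension at most $|S|$.
There are $2n-1$ clusters, and $\ell\leqslant16n^3\beta$ is polynomial in the input length by~\eqref{eq:T}.
Hence~\eqref{eq:hop}--\eqref{eq:star} consist of polynomially many equations of polynomial length.
These equations are the shared representation.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:cex}]
The violating value is a rational number that can be computed in polynomial time by solving linear equation systems.
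It therefore exceeds $c$ by some $\gamma\geqslant2^{-N^{O(1)}}$.
By~\eqref{eq:T}, we can choose $\delta=2^{-N^{O(1)}}$ such that $\delta<\gamma$ and $\sqrt{2\delta}\,TR_{\max}<\gamma$ hold for every reachable goal.
Take the union, over these goals, of the expressions of Theorem~\ref{thm:main}.
The sets $\Pi_t$ are disjoint, so the union is unambiguous.
Their probabilities sum to at most $1$, so less than $\gamma$ is lost in probability and in ER.
Finally, $\beta=N^{O(1)}$ gives $\lambda=O(\log N)$.
\qed
\end{proof}

\section{Lower Bounds}

We state the three lower bounds in Sect.~\ref{sec:lb-results} and prove them in Sect.~\ref{sec:lb-proofs}.
All chains in this section have a single goal $t$.
Placing reward $1$ on the transitions into $t$, and $0$ elsewhere, turns each result into one about ERs.

\subsection{Results}\label{sec:lb-results}

For even $d\geqslant2$, the \emph{Galton board} has states $(i,k)$ with $0\leqslant k\leqslant i\leqslant d$.
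From $(i,k)$ with $i<d$, it moves to $(i+1,k)$ or $(i+1,k+1)$, each with probability $\frac12$.
It starts in $(0,0)$, and its goal $t=(d,d/2)$ is reached with probability at least $1/(d+1)$.

\begin{theorem}\label{thm:lb-size}
Every sound expression $X$ for the Galton board, ambiguous or not, satisfies $|X|\geqslant\val(X)\,d^{(\ln d)/8}$.
In particular, every counterexample to $\P(\diamondsuit t)\leqslant1/(2d+2)$ has size $N^{\Omega(\log N)}$, where $N=d^{O(1)}$ is the input length.
\end{theorem}
This matches Corollary~\ref{cor:cex}.
The proof adapts the weighting method for monotone formulas of Hrube\v{s} and Yehudayoff~\cite{HY11}, which Cseresnyes and Seiwert~\cite{CS22} applied to expressions for finite languages.

\begin{theorem}\label{thm:lb-height}
For every $n=2^d$ with $d\geqslant1$, there is a chain with $|V|=n$, bit length $n^{O(1)}$ and $p=1$ such that every sound expression $X$ with $|X|\leqslant2^n$ and $\val(X)\geqslant2^{-n}$ has star height at least $d+1$.
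\end{theorem}
The proof is a probabilistic version of the pumping arguments in~\cite{Egg63,EZ76}.

For the last result, number the states of $V$ as $1,\ldots,n$ in any order.
State elimination in this order produces $Y^n(s_0,t)$, where $Y^0(u,v)$ is the letter $uv$ or $\varnothing$, and
\begin{equation}\label{eq:elim}
Y^k(u,v)=Y^{k-1}(u,v)\cup Y^{k-1}(u,k)\,Y^{k-1}(k,k)^*\,Y^{k-1}(k,v).
\end{equation}
The expression $Y^k(u,v)$ is unambiguous and denotes $u\set{1,\ldots,k}^*v$.
A \textbf{pruning} replaces any occurrences of subexpressions by $\varnothing$ and then removes $\varnothing$ by the usual identities.

\begin{theorem}\label{thm:lb-elim}
For every $n\geqslant2$, there is a chain with $|V|=n$, bit length $n^{O(1)}$ and $p=1$ such that, for every elimination order, every pruning $X$ of $Y^n(s_0,t)$ with $\val(X)>2^{-n}$ has size at least $2^{n-1}$.
\end{theorem}
On the same chain, Theorem~\ref{thm:main} gives value at least $1-2^{-n}$ with size $n^{O(\log n)}$.
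The graph on $V$ is complete, so a decomposition into SCCs has nothing to split.

\begin{remark}
One may prefer letters that record only the target state of a transition, as in the free monoid on $S$.
The upper bounds carry over, since the renaming $uv\mapsto v$ is injective on paths from $s_0$.
For Theorems~\ref{thm:lb-size} and~\ref{thm:lb-height}, put a fresh state in the middle of each transition.
Erasing the old states from an expression for this polynomially larger chain gives an expression over the original transitions, with the same value and no greater size or star height.
\end{remark}

\subsection{Proofs}\label{sec:lb-proofs}

We may assume that $\sem{X}$ is non-empty and that $\varnothing$ does not occur in $X$.
Each occurrence of a subexpression $F$ then has words $x,y$ with $x\sem{F}y\subseteq\sem{X}$.
If $X$ is sound, it follows that all words of $F$ lead from one state $u$ to one state $v$.
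As in~\cite{Tar81}, we call $(u,v)$ the \emph{type} of $F$.
If $\varepsilon\in\sem{F}$, then $u=v$.
In particular, all iterations of a star begin and end in the same state.

\begin{proof}[of Theorem~\ref{thm:lb-size}]
The type of a subexpression $F$ determines the number $r$ of transitions in its words.
We show by induction that
\begin{equation}\label{eq:galton}
\val(F)\leqslant|F|\,e^{-(\ln r)^2/8}\qquad\text{if }r\geqslant1.
\end{equation}
This holds for letters and is preserved by unions.
Stars have $r=0$.

Let $F$ be a concatenation whose operands have lengths $a$ and $r-a$, in either order, with $a\leqslant r/2$.
The case $a=0$ is immediate.
Otherwise, all words of the operand of length $a$ join the same two states, so its value is at most $2^{-a}\binom{a}{\lfloor a/2\rfloor}\leqslant(1+a)^{-1/2}$.
The induction hypothesis for the other operand gives
\[
\val(F)\leqslant|F|\,(1+a)^{-1/2}\,e^{-(\ln(r-a))^2/8}.
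\]
By concavity of $x\mapsto\ln(1+x)$, we have $(a/r)\ln(1+r)\leqslant\ln(1+a)$, and so
\[
(\ln r)^2-(\ln(r-a))^2\leqslant2\ln r\cdot\ln\frac{r}{r-a}\leqslant\frac{4a\ln r}{r}\leqslant4\ln(1+a).
\]
This proves~\eqref{eq:galton}.
Now take $F=X$ and $r=d$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lb-height}]
Put $M=2^n$ and $K=(4M)^{d+2}$.
Let $V=\set{0,1}^d$, with any initial state.
Each step independently draws a \emph{level} $i\in\set{0,\ldots,d+1}$ with probability proportional to $K^{-i}$.
Level $0$ is a self-loop, a level $i$ with $1\leqslant i\leqslant d$ flips bit $i$, and level $d+1$ moves to $t$.

Call the empty sequence of steps $(-1)$-\emph{rich}.
For $0\leqslant j\leqslant d$, a path is $j$-\emph{rich} if all its steps have level at most $j$ and it begins with
\[
x_1e_1x_2e_2\cdots x_{2M}e_{2M},
\]
where each $x_i$ is $(j-1)$-rich and each $e_i$ is a step of level $j$.

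Let $q_j$ be the probability that the steps before the first step of level greater than $j$ do not form a $j$-rich path.
Then $q_{-1}=0$.
A step of level at least $j$ has level greater than $j$ with conditional probability at most $1/K$.
Hence $q_j\leqslant2M(q_{j-1}+1/K)$, and by induction $q_j\leqslant(4M)^{j+1}/K$.
In particular $q_d<2^{-n}$, so some word of $X$ has a $d$-rich factor.

We show by induction on $j\geqslant0$ that a subexpression $F$ of $X$ has star height at least $j+1$ if one of its words has a $j$-rich factor.
Every word of $F$ is a concatenation of at most $|F|\leqslant M$ pieces, each a letter or a word of a starred subexpression.
There are fewer than $M$ boundaries between pieces.
So one of the $M$ factors $x_{2i-1}e_{2i-1}x_{2i}e_{2i}$ lies within a single piece.
It has at least two letters, so this piece is a word of a subexpression $H^*$.
This settles $j=0$.

For $j\geqslant1$, let $(v,v)$ be the type of $H^*$.
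Bit $j$ is constant along $x_{2i-1}$ and along $x_{2i}$, with different values.
One of these two paths therefore avoids $v$, and so lies within a single iteration of $H$.
By induction, $H$ has star height at least $j$, and thus $F$ has star height at least $j+1$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lb-elim}]
Put $\eta=(2n)^{-3n}$.
From every state of $V$, move to $t$ with probability $\eta$ and to each state of $V$ with probability $(1-\eta)/n$.
Fix an elimination order.
For $I=\set{i_1>\cdots>i_r}\subseteq\set{1,\ldots,n-1}$, let $y_I$ be the loop $n\,i_1\cdots i_r\,n$.

Suppose that $y_I$ occurs in the interior of a path of $\Pi_t$.
In the unique parse of that path by $Y^n(s_0,t)$, the loop is one iteration of the starred copy of $Y^{n-1}(n,n)$.
Follow the last transition of $y_I$ down through~\eqref{eq:elim}, for $k=n-1,\ldots,1$.
It enters the first operand of the union if $k\notin I$, and the last factor of the second operand if $k\in I$.
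It thus arrives at a letter occurrence that depends only on $I$, and different sets $I$ give different occurrences.

If $|X|<2^{n-1}$, then one of these occurrences has been removed.
For the corresponding $I$, no path of $X$ contains $y_I$ in its interior.
Divide a run into rounds of $n+1$ steps.
In a round that starts in $V$, the first states entered spell $y_I$ with probability at least $(2n)^{-(n+1)}$, and $t$ is entered with probability at most $(n+1)\eta$.
The probability of reaching $t$ before any round spells $y_I$ is at most the ratio of these bounds.
Hence
\[
\val(X)\leqslant(n+1)\,\eta\,(2n)^{n+1}\leqslant(2n)^{2-2n}\leqslant2^{-n},
\]
which proves the theorem.
\qed
\end{proof}

\section{Further Consequences}\label{sec:more}

Theorem~\ref{thm:main} is also an approximate form of Kleene's theorem.
A \emph{structured program} has no variables.
It is built from statements that do nothing or print a transition, using sequential composition, probabilistic choice, and loops that repeat while a biased coin shows heads.

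\begin{corollary}
Let a chain reach $t$ almost surely, let $0<\delta<1$ be rational, and let $\lambda$ be as in~\eqref{eq:params}.
Some structured program with at most $4n^{10\lambda}$ print statements and loop depth at most $\lfloor\log n\rfloor+1$ prints a path whose distribution is within total variation distance $\delta$ of that of the chain's run to $t$.
\end{corollary}
\begin{proof}
Remove $\varnothing$ from the expression $X$ of Theorem~\ref{thm:main}.
At a union, choose an operand with probability proportional to its value.
At $F^*$, repeat with probability $\val(F)$, which is less than $1$ because $X$ is unambiguous and has finite value.
By induction, the program for a subexpression $F$ prints each $x\in\sem{F}$ with probability $\P(x)/\val(F)$.
The program for $X$ thus prints the run conditioned on an event of probability at least $1-\delta$.
\qed
\end{proof}

\begin{corollary}
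Let $L\subseteq\Sigma^*$ be accepted by a deterministic automaton with $n\geqslant2$ states, let $k\geqslant2$ be an integer, and let $0<\delta<1$ be rational.
There is a regular expression over $\Sigma$ of size $|\Sigma|\cdot n^{O(\log(n\log(k|\Sigma|/\delta)))}$ whose language is contained in $L$ and, for each $i\leqslant k$, omits at most $\delta|\Sigma|^i$ words of $L$ of length $i$.
\end{corollary}
\begin{proof}
We may assume $L\neq\varnothing$.
In each step, stop with probability $1/(k+1)$, moving to $t$ if the current state is accepting.
Otherwise, read a uniformly random letter.
Apply Theorem~\ref{thm:main} to this chain with error $\delta/(3k+3)$.
Replace each transition into $t$ by $\varepsilon$, and every other transition by the union of its labels.
An accepted word of length $i\leqslant k$ is generated with probability at least $|\Sigma|^{-i}/(3k+3)$, which bounds the number of omitted words.
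The size bound follows from~\eqref{eq:T} and $p_{\min}\geqslant1/((k+1)|\Sigma|)$.
\qed
\end{proof}
For a fixed alphabet, this size is $n^{O(\log n)}$ even if $k$ and $1/\delta$ are exponential in $n$, whereas an exact expression can require size $2^{\Omega(n)}$~\cite{GH08}.

\section{Conclusion and Future Work}

We showed that counterexample expressions for non-strict upper bounds on unbounded reachability probabilities and ERs, in rational MRMs with non-negative rewards, have worst-case size $N^{\Theta(\log N)}$.
The upper bound comes from path abstraction over sets that depend only on the order of the EVTs.
It improves on state elimination from exponential to quasi-polynomial size.

The result is asymptotic.
We have not optimised the constant in the exponent, and we have not implemented the construction.
An implementation could raise $\ell$ gradually until the value exceeds the threshold, since soundness and unambiguity hold for every $\ell$.
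Two theoretical questions remain.
We do not know the optimal dependence on the precision $\beta$ when it is superpolynomial in $n$.
We also do not know how well the smallest counterexample expression of an individual model can be approximated.

\begin{thebibliography}{99}

\bibitem{AJWKB10}
\'{A}brah\'{a}m, E., Jansen, N., Wimmer, R., Katoen, J.P., Becker, B.: DTMC model checking by SCC reduction. In: QEST (2010)

\bibitem{AF02}
Aldous, D., Fill, J.A.: Reversible Markov Chains and Random Walks on Graphs. Unfinished monograph (2002)

\bibitem{ADR08}
Andr\'{e}s, M.E., D'Argenio, P.R., van Rossum, P.: Significant diagnostic counterexamples in probabilistic model checking. In: HVC (2008)

\bibitem{BK08}
Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)

\bibitem{CS22}
Cseresnyes, E., Seiwert, H.: Regular expression length via arithmetic formula complexity. J. Comput. Syst. Sci. \textbf{125} (2022)

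\bibitem{DHK08}
Damman, B., Han, T., Katoen, J.P.: Regular expressions for PCTL counterexamples. In: QEST (2008)

\bibitem{Daw04}
Daws, C.: Symbolic and parametric model checking of discrete-time Markov chains. In: ICTAC (2004)

\bibitem{Egg63}
Eggan, L.C.: Transition graphs and the star-height of regular events. Michigan Math. J. \textbf{10} (1963)

\bibitem{EZ76}
Ehrenfeucht, A., Zeiger, P.: Complexity measures for regular expressions. J. Comput. Syst. Sci. \textbf{12} (1976)

\bibitem{EKSW05}
Ellul, K., Krawetz, B., Shallit, J., Wang, M.: Regular expressions: New results and open problems. J. Autom. Lang. Comb. \textbf{10} (2005)

\bibitem{FW12}
Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems, 3rd edn. Springer (2012)

\bibitem{FJB20}
Funke, F., Jantsch, S., Baier, C.: Farkas certificates and minimal witnesses for probabilistic reachability constraints. In: TACAS (2020)

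\bibitem{GH08}
Gruber, H., Holzer, M.: Finite automata, digraph connectivity, and regular expression size. In: ICALP (2008)

\bibitem{GJ08}
Gruber, H., Johannsen, J.: Optimal lower bounds on regular expression size using communication complexity. In: FoSSaCS (2008)

\bibitem{HKD09}
Han, T., Katoen, J.P., Damman, B.: Counterexample generation in probabilistic model checking. IEEE Trans. Software Eng. \textbf{35} (2009)

\bibitem{HM25}
Hartmanns, A., Modderman, R.: DTMC model checking by path abstraction revisited. In: Reachability Problems (2025)

\bibitem{HM26}
Hartmanns, A., Modderman, R.: Path abstraction for Markov reward models. arXiv:2608.25139 (2026)

\bibitem{HY11}
Hrube\v{s}, P., Yehudayoff, A.: Homogeneous formulas and symmetric polynomials. Comput. Complex. \textbf{20} (2011)

\bibitem{Kru56}
Kruskal, J.B.: On the shortest spanning subtree of a graph and the traveling salesman problem. Proc. Amer. Math. Soc. \textbf{7} (1956)

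\bibitem{MY60}
McNaughton, R., Yamada, H.: Regular expressions and state graphs for automata. IRE Trans. Electron. Comput. \textbf{9} (1960)

\bibitem{MKQW24}
Mertens, H., Katoen, J.P., Quatmann, T., Winkler, T.: Accurately computing expected visiting times and stationary distributions in Markov chains. In: TACAS (2024)

\bibitem{ST83}
Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. \textbf{26} (1983)

\bibitem{Tar81}
Tarjan, R.E.: A unified approach to path problems. J. ACM \textbf{28} (1981)

\bibitem{WJAKB14}
Wimmer, R., Jansen, N., \'{A}brah\'{a}m, E., Katoen, J.P., Becker, B.: Minimal counterexamples for linear-time probabilistic verification. Theor. Comput. Sci. \textbf{549} (2014)

\end{thebibliography}

\end{document}
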